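\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Existence of Nash Equilibria in Non-convex Games\\ under Local Growth and Curvature Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study pure Nash equilibria in games with non-convex, continuously differentiable costs and closed convex action sets in Euclidean spaces. The opponents affect each cost through a parameter in a compact convex set, which is no restriction when the action sets are compact. We show that convexity can be replaced by conditions on the nearly optimal actions alone, imposed uniformly in the parameter. For compact action sets or uniformly coercive costs, a Nash equilibrium exists unless the regrets of some player's stationary points fill an interval $(0,\eps)$. If, in addition, the costs are smooth and the best responses are interior, we obtain two exact thresholds. First, when the fourth directional derivatives are at most $M>0$, it suffices that small positive regrets exceed $M/24$ times the fourth power of the distance to the best responses; the non-strict inequality does not suffice. Second, for a $d$-dimensional parameter, it suffices that stationary points with small positive regret have $d$ negative Hessian eigenvalues; $d-1$ do not suffice. We also give a sufficient condition for local Nash equilibria. For almost every quadratic perturbation of a smooth cost with superlinear gradient, this condition is necessary for equilibria to exist against all convex opponents.
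\end{abstract}

\section{Introduction}

A game with compact convex action sets and continuously differentiable costs always has a quasi-Nash equilibrium, that is, a solution of the variational inequality (VI) formed by the players' first-order conditions \cite{FP,PS}. Without convexity, such a point may leave a player at a saddle point or at a local maximum. The game may then have no Nash equilibrium, and not even a local one \cite{JNJ}. This paper asks which properties of the individual costs restore existence.

Arefizadeh and Nedi\'c \cite{AN} approach this question through non-monotone VIs. They obtain quasi-Nash equilibria from norm coercivity and non-singularity of the normal mapping, and they pass to Nash equilibria in two ways. One uses P-matrix conditions, which they show to force strong convexity of each cost. The other uses a Polyak--\L{}ojasiewicz (P\L{}) inequality on the whole action space, which makes every stationary point a global minimizer. Global inequalities of this kind also underlie the recent papers \cite{BPV,CE}. The classical topological results are global as well, since they require contractible or acyclic sets of best responses \cite{Debreu,EM}. Homological hypotheses on the graph of a correspondence allow more general sets \cite{BBM,SSST}, but it remains to verify them for given costs. Continuity of a set-valued mapping is not enough for a fixed point \cite{BBM,ONeill}.

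Non-convex optimization works with much weaker hypotheses, such as quadratic growth or a P\L{} inequality near the minimizers \cite{RB}, and the strict saddle property \cite{GHJY}. These allow saddle points, spurious local minima, and disconnected sets of minimizers. We show that such hypotheses yield equilibria when they hold uniformly in the opponents' actions, and we determine how far they can be weakened. To our knowledge, these existence results are new. The action sets are closed and convex, and each cost depends on the opponents through a parameter in a compact convex set. Statements about regret assume compact action sets or uniformly coercive costs. Our contributions are the following.

\begin{enumerate}
\item In Section~\ref{sec-main}, we prove that a local Nash equilibrium exists if each player has a nonempty compact family of local minimizers that is isolated from the other stationary points, jointly in the action and the parameter (Theorem~\ref{thm-isolated}). We also prove that a single level of regret that no stationary point attains yields an approximate equilibrium with regrets below that level. Interior saddle points with at least $d$ directions of negative curvature may be ignored, where $d$ is the dimension of the parameter (Theorem~\ref{thm-level}). For almost every quadratic perturbation of a smooth cost with superlinear gradient, the isolation condition is necessary and sufficient for existence against all convex opponents (Theorem~\ref{thm-generic}).

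\item In Section~\ref{ssec-growth}, we find the growth of the regret, in terms of the distance $D$ to the best responses, that guarantees a Nash equilibrium (Theorem~\ref{thm-growth}). For interior best responses, any quadratic growth suffices for $C^2$ costs, and growth strictly above $(M/24)D^4$ suffices when the fourth directional derivatives are at most $M>0$. For $\rho$-weakly convex costs with possibly active constraints, growth strictly above $(\rho/2)D^2$ suffices. Both constants are optimal (Theorem~\ref{thm-sharp}). The counterexamples have two players and are built from a projective plane in $\R^4$.

\item In Section~\ref{ssec-saddle}, we show that a uniform strict saddle property gives a local Nash equilibrium, provided that local minimizers exist and the stationary points form a compact set in the interior (Theorem~\ref{thm-saddle}). We show that the number $d$ of negative directions cannot be reduced. We also give a game that is covered by our results, although the global P\L{} and acyclicity conditions fail.
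\end{enumerate}

The proofs use several known ideas. Passing from approximate selections to fixed points is classical; see Cellina \cite{Cellina}. Our transport of minimizers is related to Conley's continuation of attractors \cite{Conley} and to fibration theorems of Ehresmann type \cite{Rabier}. The use of negative curvature to lower a family of points comes from Morse index estimates in critical point theory \cite{FG,LS}.

Section~\ref{sec-prelim} fixes the setting and provides two tools. Section~\ref{sec-main} contains the general existence theorems, and Section~\ref{sec-impl} applies them to growth and curvature conditions. Section~\ref{sec-concl} closes with the limitations of the results.

\section{Preliminaries}\label{sec-prelim}

In this section, we describe the games and prove two elementary lemmas. We use $\Pi_K[\cdot]$ for the Euclidean projection on a closed convex set $K$, and $K^\circ$ for the interior of $K$.

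\subsection{Games and Equilibria}

There are $N$ players. Given the actions $x_{-i}\in K_{-i}=\prod_{j\ne i}K_j$ of the others, player $i$ solves
\begin{equation}\label{eq-game}
\text{minimize }\ f_i\bigl(x_i,g_i(x_{-i})\bigr)\qquad\text{subject to }\ x_i\in K_i .
\end{equation}
The gradient $\nabla f_i$ and the Hessian $\nabla^2f_i$ are taken in the first argument. Continuity always means joint continuity in both arguments.

\begin{assumption}\label{as-basic}
For each $i$, the set $K_i\subseteq\R^{n_i}$ is nonempty, closed, and convex. The set $Y_i\subset\R^{d_i}$, with $d_i\ge1$, is nonempty, compact, and convex, and $g_i:K_{-i}\to Y_i$ is continuous. The functions $f_i$ and $\nabla f_i$ are continuous on $O_i\times Y_i$, for an open set $O_i\supseteq K_i$.
\end{assumption}

For compact action sets, one can take $Y_i=K_{-i}$ and let $g_i$ be the identity. In aggregative and network games, $d_i$ can be much smaller. We drop the index $i$ when we discuss a single player.

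A pair $(x,y)\in K\times Y$ is \emph{stationary} if $x$ solves VI$(K,\nabla f(\cdot,y))$, i.e., if $\langle\nabla f(x,y),x'-x\rangle\ge0$ for all $x'\in K$. Let $\Sigma$ be the set of stationary pairs. By standard properties of the projection \cite{FP}, the continuous mapping
\[
h(x,y)=\Pi_K[x-\nabla f(x,y)]-x
\]
vanishes exactly on $\Sigma$ and satisfies
\begin{equation}\label{eq-descent}
\langle\nabla f(x,y),h(x,y)\rangle\le-\|h(x,y)\|^2 .
\end{equation}

\begin{definition}[Equilibria \cite{PS,RBS}]
Let $x\in K_1\times\cdots\times K_N$ and $y_i=g_i(x_{-i})$. The profile $x$ is a quasi-Nash equilibrium if $(x_i,y_i)\in\Sigma_i$ for all $i$. It is a local Nash equilibrium if each $x_i$ is a local minimizer of $f_i(\cdot,y_i)$ on $K_i$. It is a Nash equilibrium if these minimizers are global.
\end{definition}

The results on regret require one more assumption.

\begin{assumption}\label{as-coercive}
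For each $i$, either $K_i$ is compact, or $f_i(x,y)\to+\infty$ as $\|x\|\to\infty$ in $K_i$, uniformly in $y\in Y_i$.
\end{assumption}

Under Assumption~\ref{as-coercive}, we define the regret, the set of best responses, and the distance to that set by
\[
\gamma(x,y)=f(x,y)-\min_{x'\in K}f(x',y),\qquad
B(y)=\{x\in K\mid\gamma(x,y)=0\},\qquad D(x,y)=\dist(x,B(y)).
\]
The function $\gamma$ is continuous and has compact sublevel sets in $K\times Y$. Hence, the set $G=\{\gamma=0\}$ is compact, and every neighborhood of $G$ contains $\{\gamma<\eps\}$ for some $\eps>0$.

\subsection{Approximate Selections and Descent}

For a compact set $C\subseteq K\times Y$, let $C^\eps=\{z\in K\times Y\mid\dist(z,C)\le\eps\}$. We say that $C$ \emph{has approximate selections} if, for every $\eps>0$, there is a continuous $s:Y\to K$ with $(s(y),y)\in C^\eps$ for all $y\in Y$.

\begin{lemma}\label{lem-brouwer}
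Let Assumption~\ref{as-basic} hold.
\begin{itemize}
\item[(a)] For any continuous mappings $s_i:Y_i\to K_i$, there is a profile $x$ with $x_i=s_i(g_i(x_{-i}))$ for all $i$.
\item[(b)] If compact sets $C_i\subseteq K_i\times Y_i$ have approximate selections, then there is a profile $x$ with $(x_i,g_i(x_{-i}))\in C_i$ for all $i$.
\end{itemize}
\end{lemma}
\begin{proof}
The self-mapping of $Y_1\times\cdots\times Y_N$ with $i$th component $g_i\bigl((s_j(y_j))_{j\ne i}\bigr)$ has a fixed point $y$ by Brouwer's theorem. The profile $x_i=s_i(y_i)$ proves (a). For (b), apply (a) to approximate selections with $\eps\to0$. The resulting profiles are bounded, and any cluster point has the required property.
\end{proof}

\begin{lemma}\label{lem-descent}
Under Assumption~\ref{as-basic}, there is a continuous mapping $T:K\times Y\to K\times Y$ that preserves $y$, fixes every point of $\Sigma$, and satisfies $f(T(z))<f(z)$ for all $z\notin\Sigma$.
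\end{lemma}
\begin{proof}
By \eqref{eq-descent}, the complement of $\Sigma$ is covered by relatively open sets $U_j$, with numbers $t_j\in(0,1]$, such that
\[
\langle\nabla f(x+t\,h(x,y),y),h(x,y)\rangle<0\qquad\text{for all }(x,y)\in U_j,\ t\in[0,t_j].
\]
Take a subordinate partition of unity $\{\phi_j\}$ and let $t=\sum_j\phi_jt_j$. Every $z\notin\Sigma$ lies in some $U_j$ with $0<t(z)\le t_j$. Thus, $T(x,y)=(x+t(x,y)h(x,y),y)$ strictly lowers $f$ outside $\Sigma$. Since $\|T(z)-z\|\le\|h(z)\|$, the mapping extends continuously by the identity on $\Sigma$.
\end{proof}

\section{Non-Convex Games}\label{sec-main}

In this section, we give two sufficient conditions for the existence of equilibria. Each concerns a single player and produces approximate selections. By Lemma~\ref{lem-brouwer}, different players may therefore satisfy different conditions. We then show that the first condition is necessary for generic smooth costs.

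\subsection{Isolated Families of Local Minimizers}

\begin{definition}[Isolated Family]
A nonempty compact set $C\subseteq K\times Y$ is an isolated family if $x$ is a local minimizer of $f(\cdot,y)$ on $K$ for every $(x,y)\in C$, and $C^r\cap\Sigma=C$ for some $r>0$.
\end{definition}

The minimizers may be degenerate and may form continua. We do not assume that $C$ contains a pair for every $y\in Y$. This follows from the next lemma, which moves the points of $C$ to any other value of the parameter.

\begin{lemma}\label{lem-transport}
Let Assumption~\ref{as-basic} hold, and let $C$ be an isolated family. For every $\eps>0$, there is a continuous mapping $S:C\times Y\to K$ such that
\[
S((x,y),y)=x\quad\text{and}\quad\bigl(S((x,y),y'),y'\bigr)\in C^\eps\qquad\text{for all }(x,y)\in C,\ y'\in Y.
\]
\end{lemma}
\begin{proof}
Let $T$ be the mapping of Lemma~\ref{lem-descent}, and fix $r>0$ with $C^r\cap\Sigma=C$.

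\emph{Step 1: For each $\eps>0$, there is $m=m(\eps)$ such that $z,T(z),\ldots,T^m(z)\in C^r$ implies $T^m(z)\in C^\eps$.}
Otherwise, $C^r$ contains arbitrarily long orbits that end outside $C^\eps$. Index them backward from their ends. By compactness and a diagonal argument, we obtain $z_0,z_1,\ldots\in C^r$ with
\[
T(z_{k+1})=z_k\quad\text{for all }k,\qquad\dist(z_0,C)\ge\eps .
\]
These points have the same component $y$. None of them is stationary, since $z_k\in\Sigma$ would give $z_0=z_k\in C$. Hence, $f(z_k)$ increases strictly to a finite limit $\ell$. A cluster point $z$ of the sequence satisfies $f(z)=f(T(z))=\ell$, so $z\in\Sigma\cap C^r=C$. Thus, $z$ is a local minimizer for the parameter $y$. This contradicts $f(z_k)<\ell$ for all $k$.

\emph{Step 2: There is $\delta>0$ such that $T^{m(\eps)}(C^{2\delta})\subseteq C^\eps$ for all $\eps>0$.}
The mapping $T$ is continuous and fixes the compact set $C$ pointwise. Therefore, we can choose $\eps_1\in(0,r)$ with $T(C^{\eps_1})\subseteq C^r$, and then $\delta>0$ with $T^k(C^{2\delta})\subseteq C^r$ for $0\le k\le m(\eps_1)$. Let $z\in C^{2\delta}$, and suppose that its orbit lies in $C^r$ up to a time $j\ge m(\eps_1)$. By Step~1, $T^j(z)\in C^{\eps_1}$, so $T^{j+1}(z)\in C^r$. By induction, the whole orbit lies in $C^r$, and Step~1 gives the claim.

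\emph{Step 3: Transport.}
We may assume that $\eps\le\delta$. Fix a positive integer $J\ge\operatorname{diam}(Y)/\delta$. Given $(x,y)\in C$ and $y'\in Y$, let $x^0=x$ and $y^j=y+\frac jJ(y'-y)$, and define
\[
(x^j,y^j)=T^{m(\eps)}(x^{j-1},y^j),\qquad j=1,\ldots,J.
\]
If $(x^{j-1},y^{j-1})\in C^\eps$, then $(x^{j-1},y^j)\in C^{2\delta}$, and Step~2 gives $(x^j,y^j)\in C^\eps$. Set $S((x,y),y')=x^J$. This is a finite composition of continuous mappings. If $y'=y$, no step moves the point.
\end{proof}

\begin{theorem}\label{thm-isolated}
Let Assumption~\ref{as-basic} hold, and let each player $i$ have an isolated family $C_i$. Then:
\begin{itemize}
\item[(a)] The game has a local Nash equilibrium $x$ with $(x_i,g_i(x_{-i}))\in C_i$ for all $i$. It is a Nash equilibrium if the families consist of global minimizers.
\item[(b)] If, for each $i$ and some $y_i^0\in Y_i$, the set $\{x\mid(x,y_i^0)\in C_i\}$ has at least $m_i$ connected components, then there are at least $m_1m_2\cdots m_N$ such equilibria.
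\end{itemize}
\end{theorem}
\begin{proof}
(a) For a fixed $z\in C$, the mappings $S(z,\cdot)$ of Lemma~\ref{lem-transport} are approximate selections. Thus, Lemma~\ref{lem-brouwer}(b) applies.

(b) Consider one player. The compact set $\{x\mid(x,y^0)\in C\}$ can be split into $m$ disjoint nonempty compact sets. Let $U_1,\ldots,U_m$ be disjoint open neighborhoods of these sets. For small $\eps$, their union contains $\{x\mid(x,y^0)\in C^\eps\}$. The sets
\[
\{z\in C\mid S(z,y^0)\in U_j\},\qquad j=1,\ldots,m,
\]
then partition $C$ into relatively open, and hence compact, pieces. Each piece is nonempty, since $S((x,y^0),y^0)=x$. So each piece is an isolated family. Apply (a) to every choice of one piece per player. Different choices give different equilibria.
\end{proof}

\subsection{Conditions on One Level of Regret}

Ties between global minimizers can be broken by a small change in the cost. We next give a condition that does not rely on exact ties. It also allows saddle points to approach the best responses.

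\begin{definition}[Passable Level]\label{def-passable}
A number $c>0$ is passable for a player with $Y\subset\R^d$ if every stationary pair $(x,y)$ with $\gamma(x,y)=c$ has the following properties: $x\in K^\circ$, the Hessian $\nabla^2f$ exists and is continuous near $(x,y)$, and $\nabla^2f(x,y)$ has at least $d$ negative eigenvalues.
\end{definition}

Eigenvalues are counted with multiplicity. In particular, $c$ is passable if no stationary pair has regret $c$. The passable levels form an open set, because the three properties are open conditions, $\Sigma$ is closed, and $\gamma$ has compact sublevel sets.

We will need directions of negative curvature that vary continuously and point at most slightly uphill.

\begin{lemma}\label{lem-direction}
Let $Q_0\subset\R^{d-1}$ be compact, and let $\theta,\zeta>0$. Let $q(b)\in\R^n$ and the symmetric $n\times n$ matrix $H(b)$ depend continuously on $b\in Q_0$. Assume that each $H(b)$ has at least $d$ eigenvalues in $(-\infty,-4\theta]$. Then, there is a continuous $v:Q_0\to\R^n$ with
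\[
\|v(b)\|=1,\qquad\langle v(b),H(b)v(b)\rangle\le-\theta,\qquad\langle q(b),v(b)\rangle\le\zeta .
\]
\end{lemma}
\begin{proof}
Choose polynomial approximations $\tilde q$ and $\tilde H$, with $\tilde H$ symmetric, such that $\|\tilde q-q\|\le\zeta/2$ and $\|\tilde H-H\|\le\theta$ on $Q_0$. Let $A(b)$ be the projection of $-2\theta I-\tilde H(b)$ on the cone of positive semidefinite matrices. Then, $A(\cdot)$ is Lipschitz on $Q_0$, and $A(b)$ has $d$ eigenvalues that are at least $\theta$. Every unit vector $v$ in the range of $A(b)$ satisfies $\langle v,\tilde H(b)v\rangle\le-2\theta$, and hence $\langle v,H(b)v\rangle\le-\theta$.

Consider the vectors $e$ in the unit ball such that $A(b)(\tilde q(b)+e)=0$ for some $b\in Q_0$. We claim that they form a null set. Split $Q_0$ into $O(\sigma^{-(d-1)})$ pieces of diameter at most $\sigma$. If $b$ and $b_0$ lie in the same piece, then $A(b)(\tilde q(b)+e)=0$ implies $\|A(b_0)(\tilde q(b_0)+e)\|=O(\sigma)$. This confines $d$ orthogonal coordinates of $e$ to intervals of length $O(\sigma)$. The total volume is thus $O(\sigma^{-(d-1)}\sigma^d)$, which tends to zero with $\sigma$.

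Choose $e$ outside this null set with $\|e\|\le\min\{1,\zeta/2\}$, and let
\[
v=-\frac{A(\tilde q+e)}{\|A(\tilde q+e)\|}.
\]
Since $A$ is positive semidefinite, $\langle\tilde q+e,v\rangle\le0$. It follows that $\langle q,v\rangle\le\zeta$.
\end{proof}

\begin{theorem}\label{thm-level}
Let Assumptions~\ref{as-basic} and~\ref{as-coercive} hold.
\begin{itemize}
\item[(a)] If $c_i$ is passable for each player $i$, then there is a profile $x$ with $\gamma_i(x_i,g_i(x_{-i}))<c_i$ for all $i$.
\item[(b)] If every player has arbitrarily small passable levels, then the game has a Nash equilibrium.
\end{itemize}
\end{theorem}
\begin{proof}
We show that, for a passable level $c$, there is a continuous $s:Y\to K$ with $\gamma(s(y),y)<c$ for all $y$. Both parts then follow from Lemma~\ref{lem-brouwer}, with $C_i=G_i$ in part (b).

By replacing $f(x,y)$ with $f(x,\Pi_Y[y])$ on a cube containing $Y$, we may assume that $Y=[0,1]^d$. We construct $s$ on the faces $[0,1]^k\times\{0\}$ by induction on $k$. For $k=0$, take a best response. For $1\le k\le d$, write the points of the face as $(b,t)$, with $b\in Q=[0,1]^{k-1}$ and $t\in[0,1]$. Let $s_0:Q\to K$ be the mapping already constructed for $t=0$. Since $Q$ is compact and the passable levels form an open set, there are $a>\eta>0$ such that
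\[
\gamma(s_0(b),(b,0))\le a\ \text{ for all }b,\qquad a+\eta<c,
\]
and all levels in $[a-\eta,a]$ are passable.

\emph{Claim.} There is $\delta\in(0,\eta/2]$ with the following property. For any $t$ and any continuous $u:Q\to K$ with $\gamma(u(b),(b,t))\le a$, there is a continuous $u':Q\to K$ such that $\gamma(u'(b),(b,t))\le a-\delta$, and $\gamma(\cdot,(b,t))\le a+\eta/2$ on the segment from $u(b)$ to $u'(b)$.

The claim completes the induction as follows. Choose $J$ so that a change of at most $1/J$ in $t$ changes $\gamma$ by at most $\delta$, from any point of the compact set $\{\gamma\le c\}$. Given $s_j$ with regret at most $a$ at $t=j/J$, let $s_{j+1}=s_j'$. It has regret at most $a$ at $t=(j+1)/J$. Define $s(b,j/J)=s_j(b)$ and interpolate linearly in $t$. The regret of $s$ is at most $a+\eta/2+\delta<c$.

\emph{Proof of the claim.} Define the compact sets
\[
L=\{a-\eta\le\gamma\le a\},\qquad L_0=\{z\in L\mid\|h(z)\|\le\beta\}.
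\]
As $\beta\to0$, the set $L_0$ shrinks to $L\cap\Sigma$. Hence, we can fix $\beta\in(0,1]$ and $\theta,\Lambda>0$ with the following properties. For $(x,y)\in L_0$, the closed ball of radius $\beta$ around $x$ lies in $K^\circ$, and $\nabla^2f(x,y)$ has $d$ eigenvalues that are at most $-4\theta$. Moreover, $\nabla^2f$ is continuous and has norm at most $\Lambda$ on $L_0^\beta$. The set $L_0$ may be empty. Below, $\tau\in(0,\beta]$ is small, and the requirements on it do not depend on $u$ or $t$.

Let $z(b)=(u(b),(b,t))$, and let $Q_1$ and $Q_0$ be the preimages of $L$ and $L_0$ under $z(\cdot)$. We evaluate $h$, $\nabla f$, and $H=\nabla^2f$ at $z(b)$. By Lemma~\ref{lem-direction}, there is a continuous unit vector field $v$ on $Q_0$ with $\langle v,Hv\rangle\le-\theta$ and $\langle\nabla f,v\rangle\le\theta\tau/8$. Let $\chi\in[0,1]$ be a continuous function of $\|h\|$ that equals $1$ for $\|h\|\le\beta/2$ and $0$ for $\|h\|\ge\beta$. Then,
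\[
w=\chi v+(1-\chi)h
\]
is continuous on $Q_1$, and $u+\tau w\in K$ there.

On $Q_0$, we have $\|w\|\le1$ and $\|w-v\|\le2(1-\chi)$. Together with \eqref{eq-descent}, this gives
\[
\langle\nabla f,w\rangle\le\frac{\theta\tau}8-(1-\chi)\frac{\beta^2}4,\qquad
\langle w,Hw\rangle\le-\theta+4\Lambda(1-\chi).
\]
For small $\tau$, the remainder in the second-order Taylor formula is at most $\theta\tau^2/8$, and $\tau\le\beta^2/(8\Lambda)$. The step $\tau w$ then changes the cost by at most
\[
-\frac{\theta\tau^2}4+(1-\chi)\tau\Bigl(2\Lambda\tau-\frac{\beta^2}4\Bigr)\le-\frac{\theta\tau^2}4 .
\]
On $Q_1\setminus Q_0$, we have $w=h$ and $\|h\|>\beta$. By \eqref{eq-descent} and the uniform continuity of $\nabla f$ on compact sets, the step lowers the cost by at least $\tau\beta^2/2$ for small $\tau$.

Let $W\ge1$ bound $\|h\|$ on $L$. By Tietze's theorem, $w$ extends continuously to $Q$ with $\|w\|\le W$. Set $u'=\Pi_K[u+\tau w]$. Finally, take $\tau$ so small that moving the action by at most $\tau W$ in $K$, from a point of $\{\gamma\le a\}$, raises $\gamma$ by at most $\eta/2$. This gives the bound on the segments. It also shows that $u'$ has regret at most $a-\eta/2$ outside $Q_1$. The claim holds with $\delta=\min\{\theta\tau^2/4,\ \tau\beta^2/2,\ \eta/2\}$.
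\end{proof}

In particular, if a game satisfying the two assumptions has no Nash equilibrium, then $\gamma_i(\Sigma_i)$ contains an interval $(0,\eps)$ for some player $i$.

\subsection{Necessity for Generic Smooth Costs}

Let $d\ge1$. We say that a cost $f:\R^n\times\R^d\to\R$ \emph{guarantees local Nash equilibria} if such an equilibrium exists in every game of the following form. Assumption~\ref{as-basic} holds, $K_1=\R^n$, and $f_1$ is the restriction of $f$ to $\R^n\times Y_1$. Every other player has a compact action set and a cost that is convex in the player's own action. We use the same term for Nash equilibria.

\begin{theorem}\label{thm-generic}
Let $f_0:\R^n\times\R^d\to\R$ be of class $C^\infty$. Assume that $\|\nabla f_0(x,y)\|/\|x\|\to\infty$ as $\|x\|\to\infty$, uniformly for $y$ in bounded sets. For Lebesgue almost every pair $(a,A)$ of a vector and a symmetric matrix, the following statements about
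\[
f(x,y)=f_0(x,y)+\langle a,x\rangle+\tfrac12\langle x,Ax\rangle
\]
are equivalent:
\begin{itemize}
\item[(a)] The cost $f$ guarantees local Nash equilibria.
\item[(b)] For every nonempty compact convex $Y\subset\R^d$, there is an isolated family of local minimizers in $\R^n\times Y$.
\item[(c)] There is a smooth $s:\R^d\to\R^n$ such that $s(y)$ is a local minimizer of $f(\cdot,y)$ with a positive definite Hessian, for all $y$.
\end{itemize}
The same holds for Nash equilibria and global minimizers.
\end{theorem}
\begin{proof}
The implicit function theorem shows that (c) implies (b). For a convex player with a compact action set, $\Sigma$ is an isolated family of global minimizers. Thus, (b) implies (a) by Theorem~\ref{thm-isolated}. It remains to show that (a) implies (c).

For $v\ne0$, the linear mapping $(a,A)\mapsto(a+Ax,Av)$ is onto. By the parametric transversality theorem \cite[Section~2.3]{GP}, for almost every $(a,A)$, zero is a regular value of both mappings
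\[
(x,y)\mapsto\nabla f(x,y),\qquad(x,y,v)\mapsto\bigl(\nabla f(x,y),\nabla^2f(x,y)v\bigr),\quad\|v\|=1.
\]
Fix such a pair. Then, $\Sigma=\{\nabla f=0\}$ is a $d$-dimensional submanifold and a closed subset of $\R^{n+d}$. Its projection to $\R^d$ is proper, by the growth assumption. Let $C\subseteq\Sigma$ be the set where $H=\nabla^2f$ is positive semidefinite. For the statement on Nash equilibria, let $C$ be the graph of the global minimizers instead. In both cases, $C$ is closed, and $H\succeq0$ on $C$.

\emph{Case 1: Some connected component $\Sigma_0$ of $\Sigma$ lies in $C$.}
Suppose that $Hv=0$ at a point of $\Sigma_0$, with $\|v\|=1$. By the regularity of the second mapping, there are a vector $\xi$ tangent to $\Sigma$ and a vector $w$ such that $(\partial_\xi H)v+Hw=-v$. Hence, $\langle v,(\partial_\xi H)v\rangle=-1$, and $\langle v,Hv\rangle$ becomes negative along a curve in $\Sigma_0$. This is a contradiction, so $H\succ0$ on $\Sigma_0$. The projection $\Sigma_0\to\R^d$ is therefore a proper local diffeomorphism, and hence a covering. Since $\R^d$ is simply connected, it is a diffeomorphism, and (c) holds.

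\emph{Case 2: Every component of $\Sigma$ meets $\Sigma\setminus C$.}
We show that (a) fails. By Sard's theorem and properness, the set $F=\Sigma\cap(\R^n\times\{y^0\})$ is finite for some $y^0$. In a connected manifold of positive dimension, the flow of a compactly supported time-dependent vector field can carry any finite set into any nonempty open set. Apply this in each component that meets $F$, and extend the vector fields to $\R^{n+d}$ with compact support. We obtain a diffeomorphism $\Phi$ of $\R^{n+d}$, equal to the identity outside a compact set, with $\Phi(\Sigma)=\Sigma$ and $\Phi(F)\cap C=\emptyset$. Write $\Phi(w,y^0)=(p(w),q(w))$. Then,
\begin{equation}\label{eq-miss}
(p(w),q(w))\notin C\qquad\text{for all }w\in\R^n,
\end{equation}
and both $w-p(w)$ and $q(w)$ are bounded.

Let $Y_1$ be a closed ball containing the range of $q$, and let $R_1$ bound $\|x\|$ on $\Sigma\cap(\R^n\times Y_1)$. Let $K_2=K_3\subset\R^n$ be the closed ball around zero of radius $R_1+\sup_w\|w-p(w)\|$. Give the three players the costs
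\[
f(x_1,q(x_2)),\qquad\bigl\|x_2-\Pi_{K_2}[x_1+x_3-p(x_3)]\bigr\|^2,\qquad\|x_3-x_2\|^2 .
\]
At a quasi-Nash equilibrium, $x_3=x_2$ and $\|x_1\|\le R_1$. The projection is then inactive, so $x_1=p(x_2)$. By \eqref{eq-miss}, $(x_1,q(x_2))\notin C$. Hence, the game has no equilibrium of the required kind.
\end{proof}

Thus, for a generic cost, an isolated family can be taken to be one smooth branch. Costs with continuous symmetries or redundant variables are not generic, and Theorem~\ref{thm-isolated} covers their continua of minimizers as well.

\section{Implications for Growth and Curvature Conditions}\label{sec-impl}

In this section, we verify the hypotheses of Section~\ref{sec-main} from conditions used in non-convex optimization, and we show where these conditions stop being sufficient.

\subsection{Growth Conditions}\label{ssec-growth}

A property holds \emph{near optimality} if, for some $\eps>0$, it holds at all $(x,y)\in K\times Y$ with $0<\gamma(x,y)<\eps$. The number $\eps$ and all constants below are independent of $y$.

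\begin{theorem}\label{thm-growth}
Let Assumptions~\ref{as-basic} and~\ref{as-coercive} hold. Suppose that each player satisfies one of the following conditions, with positive constants $\mu,\rho,p,M$. In (c)--(e), assume also that $B(y)\subset K^\circ$ for all $y$; there, smoothness is required only on a neighborhood of $G$.
\begin{itemize}
\item[(a)] The P\L{}-type inequality $\|h\|^2\ge\mu\gamma$ holds near optimality.
\item[(b)] Each $f(\cdot,y)+\frac\rho2\|\cdot\|^2$ is convex on $K$, and $\gamma>\frac\rho2D^2$ near optimality.
\item[(c)] The Hessian $\nabla^2f$ is continuous, and $\gamma\ge\mu D^2$ near optimality.
\item[(d)] For some $k\in\{1,2,3\}$ and $\alpha\in(0,1]$, the $k$th derivative of $f(\cdot,y)$ is $\alpha$-H\"older continuous, uniformly in $y$, and $\gamma\ge\mu D^p$ near optimality, where $p<k+\alpha$.
\item[(e)] Each $f(\cdot,y)$ is of class $C^4$, its fourth derivatives along unit directions are at most $M$, and
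\[
\gamma>\frac M{24}D^4\qquad\text{near optimality.}
\]
\end{itemize}
Then, the game has a Nash equilibrium. If each player $i$ has a set of best responses with at least $m_i$ connected components, then there are at least $m_1\cdots m_N$ Nash equilibria.
\end{theorem}
\begin{proof}
We show that no stationary pair has a small positive regret. Then, $G$ is an isolated family, and Theorem~\ref{thm-isolated} applies. Under (a), this is immediate. In the other cases, let $(x,y)$ be stationary with a small $\gamma=\gamma(x,y)>0$. Let $\bar x\in B(y)$ be nearest to $x$, so that $D=\|x-\bar x\|>0$.

Under (b), we have
\[
f(\bar x,y)\ge f(x,y)+\langle\nabla f(x,y),\bar x-x\rangle-\frac\rho2D^2\ge f(x,y)-\frac\rho2D^2,
\]
which contradicts the growth condition.

Under (c)--(e), the growth condition forces $D\to0$ as $\gamma\to0$, uniformly in $y$. Since $G$ is compact, the function
\[
\varphi(t)=\gamma\Bigl(\bar x+t\,\frac{x-\bar x}D,\ y\Bigr),\qquad0\le t\le2D,
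\]
involves only interior points in the given neighborhood of $G$. We have $\varphi(0)=\varphi'(0)=\varphi'(D)=0$, $\varphi(D)=\gamma$, and $\varphi(2D)\ge0$. Therefore,
\begin{equation}\label{eq-hermite}
4\gamma\le\mathcal L\varphi:=\varphi(2D)+4\varphi(D)-5\varphi(0)-2D\varphi'(0)-4D\varphi'(D).
\end{equation}
The linear functional $\mathcal L$ vanishes on $1,t,t^2,t^3$. By subtracting a Taylor polynomial from $\varphi$, we obtain $\mathcal L\varphi=o(D^2)$ under (c) and $\mathcal L\varphi=O(D^{k+\alpha})$ under (d), uniformly in $(x,y)$. Either estimate contradicts the growth condition for small $D$.

Under (e), note that $\mathcal L\varphi$ is the error at $2D$ of the cubic Hermite interpolant of $\varphi$ with double nodes $0$ and $D$. Hence, for some $\xi\in(0,2D)$,
\[
\mathcal L\varphi=\frac{\varphi^{(4)}(\xi)}{24}(2D)^2D^2\le\frac M6D^4 .
\]
By \eqref{eq-hermite}, $\gamma\le MD^4/24$, again a contradiction.
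\end{proof}

\begin{remark}
For a single function, the absence of nearby stationary points under (b) and (c) is known; see \cite{LDZ} and \cite{RB}, respectively. What is new in these two cases is the conclusion for games. For a two-player zero-sum game on compact convex sets, Theorem~\ref{thm-growth} gives a saddle point, and hence the minimax equality, with no connectedness assumption on level sets.
\end{remark}

To show that the thresholds are exact, we use a vector field whose zeros form a surface of Euler characteristic one.

\begin{lemma}\label{lem-field}
Let $Z\subset\R^4$ be a smoothly embedded real projective plane, and let $\pi$ be the nearest-point projection on $Z$, defined near $Z$. There is a smooth $v:\R^4\to\R^4$ that vanishes exactly on $Z$, equals $y-\pi(y)$ on an open tubular neighborhood $U$ of $Z$, and equals $y$ for large $\|y\|$.
\end{lemma}
\begin{proof}
Let $V$ be a thin closed tube around $Z$, and let $W$ be a large closed ball around zero with the interior of $V$ removed. The manifold $W$ is compact and oriented. It is connected, since $Z$ has codimension two. On $\partial V$, the direction of $y-\pi(y)$ is the Gauss mapping. Its degree is the Euler characteristic of $Z$, which is $1$ \cite[Section~6]{Milnor}. On the outer sphere, $y/\|y\|$ also has degree $1$. As part of $\partial W$, the hypersurface $\partial V$ has the opposite orientation. Hence, these two mappings define a mapping $\partial W\to S^3$ of degree zero. By Hopf's extension theorem \cite[Section~3.6]{GP}, it extends to $W$.

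After multiplying the extension by a positive function, we obtain a continuous field that equals $y-\pi(y)$ on $V$, equals $y$ outside the ball, and vanishes only on $Z$. Smooth this field without changing it on a thinner tube $U$ or outside a larger ball. A sufficiently close approximation has no new zeros.
\end{proof}

\begin{theorem}\label{thm-sharp}
In each of the following cases, there is a two-player game with no Nash equilibrium. The action sets are compact and convex, Assumption~\ref{as-basic} holds, player 2 has a strongly convex quadratic cost, and player 1 has the stated properties.
\begin{itemize}
\item[(a)] The cost is $C^\infty$, its fourth derivative along every unit direction in the action is $M=24$, the best responses are interior, and $\gamma\ge\frac M{24}D^4$ everywhere. Every stationary point is a global minimizer or has a negative Hessian eigenvalue. This game has no local Nash equilibrium either.
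\item[(b)] For given $k\in\{1,2,3\}$ and $\alpha\in(0,1]$ with $k+\alpha\ge2$, the cost has the smoothness of Theorem~\ref{thm-growth}(d), the best responses are interior, and $\gamma\ge D^{k+\alpha}$ everywhere.
\item[(c)] For given $\theta\in(0,1)$, the cost is $C^\infty$ and quadratic in the action, it has the convexity property of Theorem~\ref{thm-growth}(b) with $\rho=2$, and $\gamma\ge\theta\frac\rho2D^2$ everywhere.
\end{itemize}
\end{theorem}
\begin{proof}
Take $Z$, $U$, and $v$ from Lemma~\ref{lem-field}. The mapping $c(y)=y-v(y)$ is smooth and bounded. Let $r:\R^4\to[0,1]$ be smooth, positive on $Z$, and compactly supported in $U$. For $y\in U$, let $P(y)$ be the orthogonal projection on the tangent plane of $Z$ at $\pi(y)$, and let $P(y)=0$ otherwise. The product $r^2P$ is smooth on $\R^4$. Define
\[
E(y)=\{z\in\R^4\mid P(y)z=z,\ \|z\|=r(y)\}.
\]
This is a circle if $r(y)>0$, and it is $\{0\}$ otherwise. We have
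\begin{equation}\label{eq-nofix}
y\notin c(y)+E(y)\qquad\text{for all }y\in\R^4 .
\end{equation}
Indeed, if $r(y)>0$, then $v(y)=y-\pi(y)$ is normal to $Z$, while $E(y)$ consists of nonzero tangent vectors. If $r(y)=0$, then $y\notin Z$, so $v(y)\ne0$. In all three games, the parameter $y$ of player 1 is the action of player 2.

(a) Let $K_1$ and $K_2$ be the closed balls around zero in $\R^4$ of radii $R$ and $2R$, for a large $R$. Write $z=x-c(y)$ and $\sigma^2=\|z\|^2+r(y)^2$. Player 2 minimizes $\|y-x\|^2$, and player 1 minimizes
\[
f(x,y)=\sigma^4-4r^2\|Pz\|^2=\bigl(\sigma^2-2r\|Pz\|\bigr)\bigl(\sigma^2+2r\|Pz\|\bigr).
\]
The first factor is $\dist(z,E(y))^2$. Hence, $B(y)=c(y)+E(y)$, and
\begin{equation}\label{eq-quartic}
\gamma=f\ge D^2\sigma^2,\qquad\sigma\ge D .
\end{equation}
In particular, $\gamma\ge D^4$. Since $f$ is $\|z\|^4$ plus a quadratic polynomial in $z$, its fourth derivative along a unit direction is $24$.

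The gradient is $\nabla f=4\sigma^2z-8r^2Pz$. For large $R$, we have $\langle\nabla f,x\rangle>0$ on the boundary of $K_1$, so all stationary points are interior. If $\nabla f=0$ and $z\ne0$, then $Pz=z$ and $\|z\|=r$, so $x$ is a best response. The only other stationary point is $z=0$ with $r>0$. There, the Hessian $4r^2I-8r^2P$ has the eigenvalue $-4r^2$. At a local Nash equilibrium, we would thus have $y=x\in c(y)+E(y)$, contrary to \eqref{eq-nofix}.

(b) Let $s=k+\alpha$. In the game of part (a), replace $f$ with $\sigma^{s-4}f$, taken to be zero at $\sigma=0$. For fixed $P$, this function of $(z,r)$ is positively homogeneous of degree $s$ and smooth outside the origin. Its $k$th derivatives are therefore $\alpha$-H\"older continuous, uniformly in $P$. The function and its gradient are continuous in $(x,y)$, since $P$ is smooth near the support of $r$. The best responses are unchanged, so there is no Nash equilibrium. By \eqref{eq-quartic}, the regret is at least $D^2\sigma^{s-2}\ge D^s$.

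(c) Let
\[
K_1=\{(u,z,t)\in\R^4\times\R^4\times\R\mid\|u\|\le R,\ \|z\|\le t\le1\}.
\]
Player 2 minimizes $\|y-u-z\|^2$ over the ball $K_2$ of part (a). Let $\chi:\R^4\to[0,1]$ be smooth, compactly supported in $U$, and equal to $1$ on the support of $r$. Player 1 minimizes
\[
f=t^2-\|z\|^2+\frac3{1-\theta}\,q,\qquad q=\|u-c\|^2+(t-r)^2+\chi\|z-Pz\|^2 .
\]
This cost has the required convexity property with $\rho=2$. It is nonnegative on $K_1$, and it vanishes exactly when $u=c(y)$, $t=r(y)$, and $z\in E(y)$. By \eqref{eq-nofix}, there is no Nash equilibrium.

If $r=0$, then $D^2\le\|u-c\|^2+2t^2\le f$. If $r>0$, then $D^2=q+(r-\|Pz\|)^2$, and
\[
\bigl|r-\|Pz\|\bigr|\le(t-\|z\|)+|t-r|+\|z-Pz\|\le(t-\|z\|)+\sqrt{2q}.
\]
Using $(a+b)^2\le a^2/\theta+b^2/(1-\theta)$ and $(t-\|z\|)^2\le t^2-\|z\|^2$, we obtain
\[
\theta D^2\le t^2-\|z\|^2+\Bigl(\theta+\frac{2\theta}{1-\theta}\Bigr)q\le f .\qedhere
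\]
\end{proof}

For smooth costs, the critical growth exponent is therefore $4$ when the best responses are interior, and $2$ on general convex sets. With interior best responses, quadratic growth suffices for $C^2$ costs, but not for costs that only have Lipschitz gradients.

\subsection{Strict Saddle Conditions}\label{ssec-saddle}

We next consider conditions on the curvature at the stationary points that are not minimizers.

\begin{theorem}\label{thm-saddle}
Let Assumption~\ref{as-basic} hold, and let the Hessians $\nabla^2f_i$ be continuous.
\begin{itemize}
\item[(a)] Suppose that, for each player, $\Sigma$ is a compact subset of $K^\circ\times Y$ that contains a local minimizer. Suppose also that, for some $\theta>0$, every stationary pair is a local minimizer or satisfies $\lambda_{\min}(\nabla^2f)\le-\theta$. Then, the game has a local Nash equilibrium.
\item[(b)] Let Assumption~\ref{as-coercive} hold, and let all best responses be interior. Suppose that, near optimality, the Hessian at every stationary pair of each player $i$ has at least $d_i$ negative eigenvalues. Then, the game has a Nash equilibrium.
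\end{itemize}
\end{theorem}
\begin{proof}
(a) The local minimizers form the subset of $\Sigma$ where $\lambda_{\min}(\nabla^2f)\ge0$. This is also the subset where $\lambda_{\min}(\nabla^2f)>-\theta$. It is nonempty, closed, and open in the compact set $\Sigma$, so it is an isolated family. Theorem~\ref{thm-isolated} applies.

(b) Pairs with small regret are close to $G$, and hence interior. Thus, all small levels are passable, and Theorem~\ref{thm-level}(b) applies.
\end{proof}

For $K=\R^n$, the set $\Sigma$ is compact if $\nabla f(\cdot,y)$ is norm coercive uniformly in $y$. Suppose, as in \cite{GHJY}, that the Hessian at each stationary point is positive definite or has a negative eigenvalue. Then, the saddle points form a closed subset of the compact set $\Sigma$, and the constant $\theta$ exists automatically. In general, $\theta$ cannot be omitted, by Theorem~\ref{thm-sharp}(a).

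When each player responds to a scalar aggregate, the curvature condition in part (b) holds whenever all second-order stationary points are global minimizers. The next example shows that this property is no longer enough for $d=2$, and that the bound in part (b) is exact for every $d$.

\begin{example}\label{ex-index}
Let $K_1$ and $K_2$ be the closed balls around zero in $\R^d$ of radii $2$ and $1$. Player 1 chooses $x$ and player 2 chooses $y$, with the costs
\[
f(x,y)=(\|x\|^2-1)^2+\langle x,y\rangle\qquad\text{and}\qquad\|y-x/4\|^2 .
\]
The stationary points of player 1 are interior and satisfy $4(\|x\|^2-1)x+y=0$. At such a point,
\begin{equation}\label{eq-hat}
f(x',y)-f(x,y)=(\|x'\|^2-\|x\|^2)^2+2(\|x\|^2-1)\|x'-x\|^2 .
\end{equation}
Thus, a non-optimal stationary point has $\|x\|<1$. Its Hessian $4(\|x\|^2-1)I+8xx^\top$ has at least $d-1$ negative eigenvalues.

\noindent{\it No Nash equilibrium exists.}
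A quasi-Nash equilibrium has $y=x/4$, so $x=0$ or $\|x\|^2=15/16$. In the first case, any unit vector is a better action. In the second case, $-x$ is better, by \eqref{eq-hat}.

\noindent{\it Uniformity in $y$ is needed.}
For $d=1$, all best responses have a positive second derivative. Quadratic growth near optimality therefore holds for each fixed $y$, with constants depending on $y$. Hence, such constants are not enough in Theorem~\ref{thm-growth}.
\end{example}

Our last example has equilibria that the global conditions discussed in the introduction do not detect.

\begin{example}
Each of $N$ players chooses a matrix $X\in\R^{n\times k}$, with $k<n$, to minimize $\|XX^\top-A_i(y)\|_F^2$. The symmetric matrix $A_i(y)$ is continuous in $y\in Y_i$, and the mappings $g_i$ are arbitrary, subject to Assumption~\ref{as-basic}. Assume that the eigenvalues of $A_i(y)$, in decreasing order, satisfy $\lambda_k>\max\{\lambda_{k+1},0\}$ on $Y_i$.

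At a stationary point, $(XX^\top-A_i)X=0$, so the range of $X$ is invariant under $A_i$, and $XX^\top$ agrees with $A_i$ on it. The cost is then $\|A_i\|_F^2-\sum_{j\in J}\lambda_j^2$, where $J$ indexes at most $k$ positive eigenvalues. The regret is either zero or at least $\lambda_k^2-\max\{\lambda_{k+1},0\}^2$, which is bounded away from zero on $Y_i$. Thus, $G_i$ is an isolated family. Each set of best responses is a copy of the orthogonal group $O(k)$, which has two components. By Theorem~\ref{thm-isolated}, there are at least $2^N$ Nash equilibria.

\noindent{\it The global P\L{} condition fails.}
The matrix $X=0$ is stationary and not optimal. In particular, the costs are not convex, so the P-matrix conditions of \cite{AN} fail too.

\noindent{\it Acyclicity fails.}
The sets of best responses are disconnected, so they do not satisfy the hypotheses of \cite{Debreu,EM}.
\end{example}

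\section{Conclusions}\label{sec-concl}

Under Assumptions~\ref{as-basic} and~\ref{as-coercive}, conditions on each player's nearly optimal actions are enough for a pure Nash equilibrium, whatever the shape of the costs elsewhere. For smooth costs with interior best responses, the growth threshold $(M/24)D^4$ and the curvature threshold of $d$ negative eigenvalues are both exact. For generic smooth costs, in the sense of Theorem~\ref{thm-generic}, isolated families characterize the guarantee of equilibrium. The conditions must hold uniformly over a compact parameter set, so the results do not cover unbounded interactions such as those allowed in \cite{AN}. Our constrained counterexample uses an action set with a non-smooth boundary, and we have not determined the critical growth exponent for active constraints with a smooth boundary.

\end{document}
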